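# Minimax Limits of Learning with Accurate Spatial Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract—** An agent in an unknown Markov decision process may receive upper bounds on the distances between the transition probabilities of different states. We determine how many samples these bounds save in the worst case when they are tight within a factor $1+\tau$, where $0\le\tau\le1$. Each state has $K\ge4$ successors with a known correspondence between states, so its dynamics have $d=|A|(K-1)$ parameters. Distances are reported along the edges of an arbitrary undirected visibility graph. For fixed $K$ and $|A|$ and small $\epsilon$, if the agent can choose where to sample, the minimax cost of estimating every transition probability within $\epsilon$ is $I(M)/\epsilon^2$ up to logarithmic factors. Here $I(M)$ is the size of the largest $M$-colorable set of states. For the maximum-norm distance of Thangeda, Ornik, and Topcu, $M=\epsilon^{-d}(\epsilon+\tau)^2$, so even exact distances remove only two of the $d$ dimensions. For the $\ell_1$ distance, $M=\epsilon^{-d}(\epsilon+\tau)^{d-1}$, so exact distances remove all but one. With exact $\ell_1$ distances for each action and full visibility, we also determine the dependence on $K$ and $|A|$. In a toroidal grid-world, the lower bounds extend to online control, and a single trajectory attains the estimation rates under bounds on slip and observation radius.

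**Index Terms—** Markov decision processes, minimax lower bounds, sample complexity, side information

## I. INTRODUCTION

We ask how much faster an agent can learn its dynamics when it can measure how different two states are. Thangeda, Ornik, and Topcu [1], building on [2], consider a rover whose sensors bound the largest difference between the transition probabilities at its own cell and at each visible cell. Their algorithm reuses samples at other states, with a weight that decreases with this distance. They prove sample bounds when all distances are available in advance. They give no such bound for local side information, and they leave the best weighting open.

The usual measure of the benefit of similarity is a covering number: one samples enough states that every other state is close to a sampled one [3], [4]. Exactly equivalent states can likewise be pooled [5]. With $d$ parameters per state, an $\epsilon$-cover may need order $\epsilon^{-d}$ states, whatever the norm and however good the sensor. Lower bounds of this type, such as the one in [4], do not restrict how loose the given distances are. They therefore leave open what an accurate sensor can achieve.

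An accurate sensor can do better than covering. Suppose a probability equals $0.2$ at one state and $0.8$ at another, and a third state is reported to be within $0.25$ of the first and $0.35$ of the second. Its probability must be $0.45$, although it resembles neither. In Euclidean space, exact distances to $d+1$ affinely independent points determine every other point. One might therefore expect exact side information to eliminate the exponent $d$.

We show that, for the distance of [1], it lowers the exponent from $d$ to exactly $d-2$ when states have at least four successors. No weighting function, exploration bonus, or other algorithm does better in the worst case. For the $\ell_1$ distance, the exponent falls to $1$. The similarity notions of [1] and of Roderick, Nagarajan, and Kolter [6], who use $\ell_1$, thus differ exponentially in value once they are measured exactly.

Theorem 1 gives both rates for every slack between exact reports and a factor of two, and for every symmetric system of visible sets. It is tight up to logarithms and constants depending on $K$ and $|A|$. Theorem 2 obtains absolute constants for exact per-action $\ell_1$ reports, and is tight up to logarithms for full visibility and for grids. Both upper bounds let the agent choose where to sample. Proposition 1 removes this assumption in a grid-world with bounded slip and observation radius.

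### A. Previous Work

We use the estimation error of [1, Section VII-A] and the comparison with the true optimum in [1, Section II-C]. Our lower bounds do not concern the separate comparison with a Bayesian policy in [1, Section V].

Several ingredients come from other areas.

- The benefit of a nearly attained Lipschitz bound is known for functions of one variable [7].
- Landmarks have been used to estimate metrics [8], and intersections of convex constraints to locate sensors [9].
- The flexibility of point configurations in polyhedral norms is studied in [10], [11].
- Our random selection of landmarks follows the inference-dimension argument of Kane, Lovett, Moran, and Zhang [12].
- Our second algorithm combines indicator kriging [13] with the histogram intersection kernel [14]. Its determinant estimate follows [15].

The new elements are the matching constructions and coloring bounds that identify the exponents, and the analysis showing that indicator kriging is optimal up to logarithms in this setting.

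### B. Organization

Section II states the problem and Section III describes two algorithms. Section IV proves the sample bounds. Section V applies them to grid-worlds, and Section VI lists remaining questions.

## II. PRELIMINARIES AND PROBLEM STATEMENT

This section defines the environment, the side information, and the quantity to be bounded.

### A. MDP Formulation

Consider a Markov decision process (MDP) with finite state space $S$ and finite action space $A$. Every state has $K\ge4$ known, distinct possible successors, labeled $1,\dots,K$. Equal labels denote equivalent outcomes, such as moving east. This fixes the permutations in [1, Definition 1], which the algorithm of [1] also needs as input.

The *table* $P_s$ has entries $P_s(a,i)$, the probability of outcome $i$ under action $a$ at state $s$. Let $\mathcal P$ be the set of all tables, and let $W$ be the space of real $|A|\times K$ arrays with zero row sums. Then
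$$d=\dim W=|A|(K-1).$$
All norms on arrays are entrywise, and $e_{a,i}$ denotes a unit array. For $p\in\{1,\infty\}$, put $\Delta_p(s,y)=\|P_s-P_y\|_p$. The distance of [1] is $\Delta_\infty$.

### B. Side Information

Each state has a visible set $\mathcal V(s)\subseteq S\setminus\{s\}$. We assume that visibility is symmetric, so these sets are the neighborhoods of a graph $G$. The complete graph corresponds to the prior information setting of [1].

**Definition 1 (slack):** Reports $D(s,y)=D(y,s)$ on the edges of $G$ have *slack* $\tau\in[0,1]$ if
$$\Delta_p(s,y)\le D(s,y)\le(1+\tau)\Delta_p(s,y).$$
We set $D(s,s)=0$.

**Definition 2 (colorable size):** For $M\ge1$, $I(M)$ is the largest size of a set of states whose induced subgraph of $G$ has a proper coloring with $\lfloor M\rfloor$ colors.

For the complete graph, $I(M)=\min\{|S|,\lfloor M\rfloor\}$. Keeping the largest color classes shows that, for integers $1\le k\le k'$,
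$$I(k)\ge (k/k')\,I(k').\tag{1}$$

### C. Problem Statement

At each step the agent chooses a pair $(s,a)$, observes an outcome drawn from $P_s(a,\cdot)$, and receives the reports $D(s,y)$ for $y\in\mathcal V(s)$. It may be adaptive and randomized. It finally returns tables $\hat P_s$, with error
$$e_{\max}=\max_s\|\hat P_s-P_s\|_\infty .$$

Let $N_p$ be the smallest sample budget with which some agent achieves $e_{\max}\le\epsilon$ with probability at least $3/4$, for all tables and all reports of slack $\tau$. Our goal is to determine $N_p$ in terms of $G$, $\tau$, and $\epsilon$.

All our lower bounds hold even if the agent is given every report in advance. They also hold for agents confined to one trajectory.

## III. LEARNING WITH ACCURATE SIDE INFORMATION

This section presents the algorithms that match our lower bounds. Both sample a set of *landmark* states and infer the remaining tables.

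### A. Intersecting Balls

The first algorithm maintains a set $F(s)$ of candidate tables for each state. Given a failure probability $\delta$, put
$$\eta=\frac{\epsilon}{16K},\qquad \nu=\Big\lceil\log_2\frac{2|S|}{\delta}\Big\rceil,\qquad m=\Big\lceil\frac{|A|^2K^2}{2\eta^2}\ln\frac{4|S||A|K}{\delta}\Big\rceil .$$

**Algorithm 1 (Ball Intersection).** Start with $U=S$ and $F(s)=\mathcal P$ for all $s$. For $j=0,1,2,\dots$, repeat the following steps $\nu$ times, stopping as soon as $U$ is empty.

1. Draw a batch of $2^j$ states uniformly from $U$, with replacement.
2. At each distinct state $y$ in the batch, sample every action $m$ times and form the empirical table $\tilde P_y$.
3. For each such $y$ and each $s\in\mathcal V(y)\cup\{y\}$, intersect $F(s)$ with $\{z:\|z-\tilde P_y\|_p\le D(s,y)+\eta\}$.
4. Remove from $U$ every $s$ for which $F(s)$ is empty or has $\ell_\infty$-diameter at most $\epsilon$.

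For each $s$, return any point of $F(s)$, or any table if $F(s)$ is empty.

Step 4 can be carried out by linear programming. The algorithm does not use $\tau$, and its output remains reliable for arbitrarily loose upper bounds. Tight reports only make it stop sooner.

### B. Weighting Indicators

Now suppose that the exact distance $D_a(s,y)=\|P_s(a,\cdot)-P_y(a,\cdot)\|_1$ is reported for each action separately. Fix an action and write $x_s=P_s(a,\cdot)$.

For $q\in[0,1]$, let $f_q\in L^2[0,1]$ be the indicator of $[0,q)$, and put
$$\phi_s=(f_{x_s(1)},\dots,f_{x_s(K)})\in L^2[0,1]^K .$$
Then $\|f_q-f_{q'}\|^2=|q-q'|$, $\|\phi_s\|=1$, and
$$\langle\phi_s,\phi_y\rangle=\sum_i\min\{x_s(i),x_y(i)\}=1-\tfrac12D_a(s,y).$$
Let $\mu=\epsilon/64$. For a set $Y$ of landmarks, define
$$\operatorname{cost}_Y(s)=\min_{w\in\mathbb R^Y}\Big\{\frac1\mu\Big\|\phi_s-\sum_{y\in Y}w_y\phi_y\Big\|^2+\sum_{y\in Y}w_y^2\Big\}.\tag{2}$$
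If $Y\cup\{s\}$ is a clique of $G$, the cost and its minimizer can be computed from the reports received at $Y$. The weights may be negative.

**Algorithm 2 (Indicator Kriging on a Clique $B$).**

1. Start with $Y=\emptyset$. Scan $B$ once, adding $s$ to $Y$ whenever $\operatorname{cost}_Y(s)>1$. When $y$ is added, take $m'=\lceil\mu^{-2}\rceil$ samples there and form the empirical distribution $\tilde x_y$.
2. For each $s\in B$, let $w$ minimize (2) for the final $Y$. For each outcome $i$, return
$$\hat x_s(i)\in\arg\min_{q\in[0,1]}\Big\|f_q-\sum_{y\in Y}w_yf_{\tilde x_y(i)}\Big\| .$$

## IV. THEORETICAL SAMPLE BOUNDS

This section states the two main results and then proves them. Define
$$M_p=\epsilon^{-d}(\epsilon+\tau)^{r_p},\qquad r_\infty=2,\qquad r_1=d-1 .$$

**Theorem 1:** Let $K\ge4$ and $p\in\{1,\infty\}$. There are constants $c,C>0$, depending only on $K$ and $|A|$, such that for every graph $G$, every $\tau\in[0,1]$, and every $0<\epsilon\le1/(16K^2)$,
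$$c\,\frac{I(M_p)}{\epsilon^2}\le N_p\le C\,\frac{I(M_p)}{\epsilon^2}\log^2(2|S|).$$
Algorithm 1 attains the upper bound. Moreover, even for $\tau=0$,
$$N_\infty\ge\frac{I\big((16K^2\epsilon)^{-(d-2)}\big)}{512K\epsilon^2}.\tag{3}$$

For constant $\tau>0$, both values of $M_p$ have the covering order $\epsilon^{-d}$. For $\tau\le\epsilon$, their orders are $\epsilon^{-(d-2)}$ and $\epsilon^{-1}$. The constants in Theorem 1 can be exponentially large in the dimension. The next result has no such constants.

**Theorem 2:** Let $K\ge4$ and $0<\epsilon\le1/64$. Let $N'$ be the minimax budget when the exact distances $D_a(s,y)$ are reported for every action. There are absolute constants $c,C>0$ such that, for every graph $G$ and every partition $\mathcal B$ of $S$ into cliques,
$$c\,\frac{|A|}{\epsilon^2}\,I(K/\epsilon)\le N'\le C\,\frac{|A|}{\epsilon^2}\log^3\!\Big(\frac{|S||A|K}{\epsilon}\Big)\sum_{B\in\mathcal B}\min\{|B|,K/\epsilon\}.$$
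In particular, for the complete graph, $N'$ equals $|A|\min\{|S|,K/\epsilon\}/\epsilon^2$ up to logarithmic factors.

For example, take one action, $2^K$ mutually visible states, exact reports, and $\epsilon=1/(32K^2)$. By (3), the maximum norm requires at least $2^{K-3}$ samples. By Theorem 2, the $\ell_1$ norm requires only polynomially many in $K$.

### A. Proof of the Lower Bound in Theorem 1

Lemma 1 is a standard change of measure (see [16]). It charges order $\epsilon^{-2}$ samples for each sign that the reports conceal. Lemma 2 constructs many such signs.

**Lemma 1:** Let $Z\subseteq S\times A$, and suppose one family of reports is valid for all environments $P^\xi$, $\xi\in\{\pm1\}^Z$. Suppose that flipping $\xi_{(s,a)}$ changes only two entries of $P_s(a,\cdot)$, each by $8\epsilon$, and that these entries are always at least $\beta$. Then an agent that achieves $e_{\max}\le\epsilon$ with probability $3/4$ in all these environments needs a budget of at least $\beta|Z|/(256\epsilon^2)$.

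*Proof:* Fix $\xi$, and let $\xi'$ differ from it only at $(s,a)$. The Kullback–Leibler divergence between the two outcome distributions is at most their $\chi^2$ divergence, which is at most $128\epsilon^2/\beta$. The reports agree. By the chain rule, the divergence between the laws of the two runs is therefore at most
$$(128\epsilon^2/\beta)\,\mathbb E_\xi[\#(s,a)],$$
where $\#(s,a)$ counts the samples of $(s,a)$.

The event that the output is $\epsilon$-accurate for $P^\xi$ has probability at least $3/4$ under $\xi$ and at most $1/4$ under $\xi'$. By data processing, the divergence is at least $\frac12\ln3>\frac12$. Hence $\mathbb E_\xi[\#(s,a)]\ge\beta/(256\epsilon^2)$. Sum over $Z$. ∎

**Lemma 2:** Let $o\in\mathcal P$ have all entries at least $2\beta>0$. Put $\sigma=\beta/K$, $\theta=4\epsilon$, and $v=e_{1,1}-e_{1,2}$, and assume $\epsilon\le\sigma/8$. There are an integer $k\ge\max\{1,cM_p\}$, a set $X$ of $I(k)$ states, and tables $\bar P_s$ such that one family of reports has slack $\tau$ in every environment
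$$P^\xi_s=\bar P_s+\xi_s\theta v,\qquad \xi_s=\pm1\text{ for }s\in X,\quad \xi_s=0\text{ for }s\notin X.\tag{4}$$
All these tables are within $\beta$ of $o$ in every entry. The constant $c>0$ depends only on $K$, $|A|$, and $\beta$. For $p=\infty$, we also have $k\ge\lfloor(\sigma/(8\epsilon))^{d-2}\rfloor$.

*Proof:* An element of $W$ is determined by its *free entries*, those with $i<K$. We describe a family of base tables by $d-r_p$ fine parameters and $r_p$ coarse parameters.

- For $p=\infty$, a base table is $o+z$ with $z\in W$. The entries $z(1,1)$ and $z(1,2)$ are coarse, and the other free entries are fine.
- For $p=1$, a base table is $o+t(e_{1,1}+e_{1,2}-2e_{1,3})+z$, with $z\in W$ and $z(1,1)=0$. The parameter $t$ is fine, and the other $d-1$ free entries of $z$ are coarse.

Fine parameters range over the multiples of $2\theta$ in $[0,\sigma]$. Coarse parameters range over the multiples of $24\theta/\tau$ in $[0,\sigma]$, and equal zero if $\tau=0$. The number of base tables is
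$$k+1=\Big(\Big\lfloor\frac{\sigma}{8\epsilon}\Big\rfloor+1\Big)^{d-r_p}\Big(\Big\lfloor\frac{\sigma\tau}{96\epsilon}\Big\rfloor+1\Big)^{r_p}\ge2,$$
which gives the stated bounds on $k$. Since $\theta\le\sigma/2$, every entry of a base table, with or without $\pm\theta v$, differs from that of $o$ by at most $K\sigma=\beta$.

Take a largest $k$-colorable set $X$. Assign a different base table to each color, and assign the remaining one to all states outside $X$. Two states outside $X$ are at distance zero, and we report zero. Any other adjacent pair has different base tables. Let $u$ be the difference of those tables. The true difference is $u+\gamma v$ with $|\gamma|\le2\theta$.

*Equal coarse parameters.* For $p=\infty$, the array $u$ vanishes on the support of $v$ and has norm at least $2\theta$. Thus $\|u+\gamma v\|_\infty=\|u\|_\infty$. For $p=1$, the nonzero entries of $u$ are $(t,t,-2t)$ for some $|t|\ge2\theta$, so
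$$\|u+\gamma v\|_1=|t+\gamma|+|t-\gamma|+2|t|=4|t|=\|u\|_1 .$$
In both cases we report $\|u\|_p$, which is exact for all signs.

*Different coarse parameters.* Here $\|u\|_p\ge12\theta/\tau$. This is immediate for $p=\infty$. For $p=1$, let $t$ be the difference of the fine parameters. Entry $(1,1)$ of $u$ has absolute value $|t|$, and some other entry has absolute value at least $(24\theta/\tau-2|t|)_+$. These sum to at least $12\theta/\tau$.

The true distance is within $4\theta$ of $\|u\|_p$. We report $\|u\|_p+4\theta$. This report has slack $\tau$ for all signs, because $\tau(\|u\|_p-4\theta)\ge8\theta$. ∎

Apply Lemma 2 to the uniform table with $\beta=1/(2K)$, and then Lemma 1 with $Z=X\times\{1\}$. This gives $N_p\ge I(k)/(512K\epsilon^2)$. Together with (1), it proves the lower bound of Theorem 1 and inequality (3). ∎

The lower bound of Theorem 1 also holds, with other constants and for small enough $\epsilon$, if the distance is defined as a minimum over all permutations. Choose $o$ with distinct entries in its first row and take $\beta$ small. The given correspondence then attains the minimum for every pair of tables in (4).

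### B. Proof of the Upper Bound in Theorem 1

We first bound the size of a set of states none of which can be inferred from the others. We then use this bound to analyze the random batches.

**Definition 3 (pinning):** A set $Y\subseteq S$ *pins* $s$ if $\|v\|_\infty\le\epsilon/2$ for every $v\in W$ such that $P_s+v\in\mathcal P$ and
$$\|P_s+v-P_y\|_p\le(1+\tau)\|P_s-P_y\|_p+2\eta\quad\text{for all }y\in Y\cap(\mathcal V(s)\cup\{s\}).\tag{5}$$

Every set containing $s$ pins $s$, and every superset of a pinning set also pins $s$.

**Lemma 3:** Suppose that no $s\in X$ is pinned by $X\setminus\{s\}$. Then $X$ has a proper coloring with $O(M_p)$ colors. The constant depends only on $K$ and $|A|$.

*Proof:* For each $s\in X$, choose a witness $v_s$ satisfying (5) with $\epsilon/2<\|v_s\|_\infty\le1$. If $s,y\in X$ are adjacent and $u=P_s-P_y$, then
$$\max\{\|u+v_s\|_p,\ \|u-v_y\|_p\}\le(1+\tau)\|u\|_p+2\eta.\tag{6}$$
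We construct a coloring under which (6) fails for any two states of the same color. Fix $o\in\mathcal P$. When $\tau=0$, a diameter bound with $\tau$ in the denominator imposes no restriction.

*Case $p=\infty$.* Put $\gamma=\epsilon/(2K)$, so that $2\eta=\gamma/4$. Since the rows of $v_s$ sum to zero, there is a triple $(a,i,j)$ with
$$v_s(a,i)\ge\gamma,\qquad v_s(a,j)\le-\gamma .$$
Choose one and call it the type of $s$.

For this type, define a linear map $\Gamma:W\to W$. The array $\Gamma u$ agrees with $u$ at $(a,i)$ and $(a,j)$, equals $-(u(a,i)+u(a,j))/(K-2)$ elsewhere in row $a$, and vanishes in the other rows. Then $\Gamma$ is a projection of rank two. Since $K\ge4$,
$$\|\Gamma u\|_\infty=\max\{|u(a,i)|,|u(a,j)|\}.$$

The set $(\mathrm{Id}-\Gamma)(\mathcal P-o)$ is bounded and has dimension $d-2$. Partition it into $O(\epsilon^{-(d-2)})$ cells of diameter at most $\gamma/8$. Partition $\Gamma(\mathcal P-o)$ into $O((1+\tau/\epsilon)^2)$ cells of diameter at most $\gamma/(4\tau)$. Color $s$ by its type and by the cells containing the two projections of $P_s-o$. This uses $O(M_\infty)$ colors.

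Suppose adjacent states $s,y$ share a color. Entries $(a,i)$ and $(a,j)$ show that the left side of (6) is at least each of
$$u(a,i)+\gamma,\qquad -u(a,j)+\gamma,\qquad -u(a,i)+\gamma,\qquad u(a,j)+\gamma .$$
It is therefore at least $\|\Gamma u\|_\infty+\gamma$. The right side is at most
$$(1+\tau)\big(\|\Gamma u\|_\infty+\gamma/8\big)+\gamma/4\le\|\Gamma u\|_\infty+3\gamma/4,$$
a contradiction.

*Case $p=1$.* Let $\rho$ be the integer power of two with $\rho\le\|v_s\|_\infty<2\rho$, so that $\epsilon/4<\rho\le1$. Choose $(a,i)$ with $|v_s(a,i)|\ge\rho$, and let $j$ be the smallest label other than $i$. Define
$$\Gamma u=u-u(a,i)(e_{a,i}-e_{a,j}),$$
a projection of $W$ of rank $d-1$. Color $s$ by $(\rho,a,i)$ together with:

1. the cell containing $v_s$, in a partition of $\{v:\|v\|_\infty<2\rho\}$ into $O(1)$ cells of $\ell_1$-diameter at most $\rho/4$;
2. the interval containing $P_s(a,i)$, in a partition of $[0,1]$ into intervals of length $\rho/8$;
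3. the cell containing $\Gamma(P_s-o)$, in a partition of $\Gamma(\mathcal P-o)$ into $O((1+\tau/\rho)^{d-1})$ cells of $\ell_1$-diameter at most $\rho/(8\tau)$.

Summing over $\rho$, the number of colors is $O(\epsilon^{-1}(1+\tau/\epsilon)^{d-1})=O(M_1)$.

Suppose adjacent states $s,y$ share a color. For real $x$ and $x'$,
$$|x+x'|+|x-x'|-2|x|=2(|x'|-|x|)_+ .$$
Apply this to every entry of $u$ and $v_s$, and keep only the contribution of $(a,i)$. We obtain
$$\|u+v_s\|_1+\|u-v_y\|_1-2\|u\|_1\ge2\big(|v_s(a,i)|-|u(a,i)|\big)-\|v_s-v_y\|_1\ge\tfrac32\rho .$$
By (6), the left side is at most $2\tau\|u\|_1+4\eta$. But
$$\tau\|u\|_1\le2|u(a,i)|+\tau\|\Gamma u\|_1\le\tfrac38\rho,\qquad 4\eta<\tfrac14\rho .$$
The left side is thus less than $\rho$, a contradiction. ∎

We now analyze Algorithm 1. Draw the samples for all states in advance, independently of the choice of batches. By Hoeffding's inequality, with probability at least $1-\delta/2$ we have $\|\tilde P_y-P_y\|_1\le\eta$ for every $y$. Condition on samples with this property.

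Then $P_s\in F(s)$ throughout the run, so the output has $e_{\max}\le\epsilon$. After a batch $Y$, every $z\in F(s)$ satisfies (5) with $v=z-P_s$. Hence every state pinned by $Y$ leaves $U$.

By Lemma 3 and (1), every set $X$ as in that lemma has size at most some integer $n=O(I(M_p))$, with $1\le n\le|S|$. Draw $y_0,\dots,y_k$ independently and uniformly from $U$. The draws that are not pinned by the other $k$ draws are distinct states, and they form such a set $X$. By exchangeability, the probability that $y_0$ is not pinned by $\{y_1,\dots,y_k\}$ is at most $n/(k+1)$.

Consequently, a batch of size at least $2n$ at least halves $|U|$ in expectation. Let $j$ be the first index with $2^j\ge2n$. After its $\nu$ batches, $U$ is nonempty with probability at most $|S|2^{-\nu}\le\delta/2$. At most $8n\nu$ states have been drawn by then. The algorithm therefore succeeds within $8n\nu|A|m$ samples with probability at least $1-\delta$. Taking $\delta=1/4$ completes the proof of Theorem 1. ∎

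### C. Proof of Theorem 2

For the upper bound, Lemma 4 counts the landmarks and Lemma 5 bounds the error. The lower bound is another application of Lemma 1.

**Lemma 4:** Algorithm 2 selects at most $\min\{|B|,\ O((K/\epsilon)\log K\log(1/\epsilon))\}$ landmarks. At termination, $\operatorname{cost}_Y(s)\le1$ for every $s\in B$.

*Proof:* The cost cannot increase when $Y$ grows, and it is at most $1$ on $Y$. This proves the second claim.

Let $h=\mu/4$, and cut $[0,1]$ at the points $((1+h)^k-1)/K$, $k=1,2,\dots$. The interval containing $q$ has length at most $h(q+1/K)$. Let $E\subset L^2[0,1]^K$ consist of the tuples of functions that are constant on these intervals. Its dimension is $J=O((K/\mu)\log K)$. Each $f_q$ is constant on all but one interval, so
$$\operatorname{dist}(\phi_s,E)^2\le\sum_ih\big(x_s(i)+1/K\big)=\mu/2 .$$

Work in the finite-dimensional span of $E$ and the vectors $\phi_s$, and put
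$$\Sigma_Y=\mathrm{Id}+\mu^{-1}\sum_{y\in Y}\phi_y\phi_y^{\top}.$$
Solving (2) gives $\operatorname{cost}_Y(s)=\mu^{-1}\phi_s^\top\Sigma_Y^{-1}\phi_s$. Adding a landmark $s$ therefore multiplies $\det\Sigma_Y$ by $1+\operatorname{cost}_Y(s)>2$.

Let $n$ be the final size of $Y$. The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Use the arithmetic–geometric mean inequality on the block for $E$, and $\ln(1+x)\le x$ on the block for $E^\perp$. This gives
$$n\ln2\le\ln\det\Sigma_Y\le J\ln\Big(1+\frac{n}{J\mu}\Big)+\frac n2 .$$
Thus $(\ln2-\frac12)\,n/J\le\ln(1+n/J)+\ln(1/\mu)$, and so $n=O(J\log(1/\mu))$. ∎

**Lemma 5:** For every $s\in B$ and every outcome $i$, $\mathbb E|\hat x_s(i)-x_s(i)|\le\epsilon/4$.

*Proof:* The landmarks and weights depend only on the reports, so they are not random. Let $\tilde q$ be the mean of $m'$ independent Bernoulli$(q)$ variables. Then
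$$\mathbb E\|f_{\tilde q}-\mathbb Ef_{\tilde q}\|^2+\|\mathbb Ef_{\tilde q}-f_q\|^2=\mathbb E|\tilde q-q|\le\mu/2.\tag{7}$$

We claim that $\mathbb Ef_{\tilde q}=Tf_q$ for a linear contraction $T$ that does not depend on $q$. This prevents the signed weights from amplifying the bias. For $0\le k<m'$, let
$$b_k(x)=m'\binom{m'-1}{k}x^k(1-x)^{m'-1-k},$$
the density of the $(k+1)$st smallest of $m'$ independent uniform variables. Define $Tf=\int_0^1fb_k$ on the interval $[k/m',(k+1)/m')$. For $t$ in that interval,
$$(Tf_q)(t)=\Pr(m'\tilde q\ge k+1)=\mathbb Ef_{\tilde q}(t).$$
Jensen's inequality and $\sum_kb_k=m'$ give
$$\|Tf\|^2\le\frac1{m'}\sum_k\int_0^1f^2b_k=\|f\|^2,$$
which proves the claim.

Write $q=x_s(i)$ and $\hat f=\sum_yw_yf_{\tilde x_y(i)}$. By Lemma 4,
$$\sum_yw_y^2\le1,\qquad\Big\|\sum_yw_yf_{x_y(i)}-f_q\Big\|^2\le\mu .$$
Independence and (7) give $\mathbb E\|\hat f-\mathbb E\hat f\|^2\le\mu/2$. Also,
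$$\|\mathbb E\hat f-f_q\|^2\le2\Big\|T\Big(\sum_yw_yf_{x_y(i)}-f_q\Big)\Big\|^2+2\|Tf_q-f_q\|^2\le3\mu .$$
Hence $\mathbb E\|\hat f-f_q\|^2\le4\mu$. Since $f_{\hat x_s(i)}$ is at least as close to $\hat f$ as $f_q$ is,
$$|\hat x_s(i)-q|=\|f_{\hat x_s(i)}-f_q\|^2\le4\|\hat f-f_q\|^2 .$$
The expectation is at most $16\mu=\epsilon/4$. ∎

By Markov's inequality, each estimate is within $\epsilon$ with probability at least $3/4$. For each action and each clique of $\mathcal B$, run Algorithm 2 independently $O(\log(|S||A|K))$ times and take entrywise medians. By Hoeffding's inequality and a union bound, all entries are then within $\epsilon$ with probability at least $3/4$. To return valid tables, do this with $\epsilon/2$ in place of $\epsilon$ and take a nearest point of $\mathcal P$ in the maximum norm. Lemma 4 gives the stated budget.

For the lower bound, choose $\lfloor K/3\rfloor$ disjoint triples of outcomes. A base distribution is supported on one triple, where it equals
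$$\big(\tfrac14+t,\ \tfrac14+t,\ \tfrac12-2t\big),$$
with $t$ a multiple of $8\epsilon$ in $[0,\frac18]$. There are $k+1\ge\max\{2,K/(320\epsilon)\}$ base distributions.

Allow each to be perturbed by $\pm4\epsilon(1,-1,0)$ on its triple. Distributions on different triples remain at distance $2$. Distributions on the same triple with $t\ne t'$ remain at distance $4|t-t'|$, as in Lemma 2.

Assign the base distributions to a largest $k$-colorable set $X$ and its complement as in that lemma. Use a separate sign for every pair in $X\times A$. No report depends on the signs. Lemma 1 with $\beta=1/8$ gives $N'\ge|A|I(k)/(2048\epsilon^2)$, and (1) completes the proof. ∎

## V. SAMPLING AND CONTROL IN GRID-WORLDS

This section evaluates the bounds for a given observation radius and transfers them to an agent following one trajectory.

### A. Observation Radius

Let $S$ be an $L\times L$ torus with $L\ge4$. Let $\mathcal V(s)$ consist of the other cells within Euclidean distance $\lambda\ge1$, and write $n_V=|\mathcal V(s)|$. Put $b=\min\{L,\lfloor\lambda/\sqrt2\rfloor+1\}$. Let $\mathcal B$ partition the torus into $\lceil L/b\rceil^2$ rectangular blocks with sides at most $b$. Each block is a clique.

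**Lemma 6:** For every $M\ge1$,
$$|S|\min\Big\{1,\frac{\lfloor M\rfloor}{n_V+1}\Big\}\le I(M)\le\sum_{B\in\mathcal B}\min\{|B|,M\}\le|\mathcal B|\min\{b^2,M\}\le72|S|\min\Big\{1,\frac{M}{n_V+1}\Big\}.$$

*Proof:* Greedy coloring gives $I(n_V+1)=|S|$, so the first inequality follows from (1). An $M$-colorable set has at most $M$ states in each clique, which gives the second. The third follows from $|B|\le b^2$. For the last, use $|\mathcal B|\le4|S|/b^2$ and $n_V+1\le\min\{L^2,9\lambda^2\}\le18b^2$. ∎

Thus Theorem 2 is tight on grids up to logarithmic factors. Up to such factors, Theorem 1 reads $N_p\asymp n_p/\epsilon^2$, where
$$n_p=|S|\min\{1,M_p/(n_V+1)\}.$$

### B. A Single Trajectory

In the *rover model*, the five outcomes are east, west, north, south, and stay, in that order. There is one action for each outcome, and it produces that outcome with probability at least $3/4$. The agent can sample only at its current state.

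For known rewards $R$ and horizon $H=1$ in the convention of [1], the optimal action values are
$$Q^*(s,a)=R(s,a)+\sum_{s'}P(s'|s,a)\max_{a'}R(s',a').$$
Call action $a$ a *mistake* at $s$ if $Q^*(s,a)<\max_{a'}Q^*(s,a')-\epsilon$.

**Proposition 1:** Consider the rover model with $p\in\{1,\infty\}$, $\tau\in[0,1]$, and $0<\epsilon\le1/1600$.

1. Achieving $e_{\max}\le\epsilon$ with probability $3/4$ requires $\Omega(n_p/\epsilon^2)$ time steps in the worst case. If $\lambda\le\sqrt{M_p}/\epsilon^2$, then $O(n_p\epsilon^{-2}\log^2|S|)$ steps suffice, travel included.
2. If $4$ divides $L$, there is a known reward function with values in $[0,1]$ such that every agent makes $\Omega(n_p/\epsilon^2)$ mistakes in expectation in some environment.

Here $d=20$. As $\epsilon\to0$, even exact maximum-norm reports do not improve on the order $|S|/\epsilon^2$ until the visible set has order $\epsilon^{-18}$ cells. For $\ell_1$ reports with $\tau\le\epsilon$, the threshold is $\epsilon^{-1}$ cells, up to logarithms.

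*Proof:* Let $o$ give probability $4/5$ to the intended outcome and $1/20$ to each other outcome. With $\beta=1/40$, all environments (4) belong to the rover model. By Lemmas 2 and 6, $|X|=\Omega(n_p)$. Lemma 1 gives the lower bound in part 1.

For the upper bound, an action aimed at a target reduces the grid distance by one with probability at least $3/4$, and otherwise increases it by at most one. The expected travel time is therefore at most twice the distance. In particular, taking a sample and returning costs at most three steps in expectation. We discard the transitions observed while traveling.

Visit the blocks in snake order. Run Algorithm 1 on each with $\delta=1/(8|S|)$, aborting after the stage $j$ identified in Section IV-B. Put $\kappa=\min\{b^2,M_p\}$. Each run uses $O(\kappa\epsilon^{-2}\log^2|S|)$ samples, in $O(\log^2|S|)$ batches of $O(\kappa)$ states.

Sweeping a block in $\lceil\sqrt\kappa\rceil$ strips visits a batch along a route of length $O(b\sqrt\kappa)$. This is $O(\kappa/\epsilon^2)$: immediately if $\kappa=b^2$, and by the assumption on $\lambda$ if $\kappa=M_p$. Moving to the next block costs $O(b)$. By Lemma 6, the expected total time is $O(n_p\epsilon^{-2}\log^2|S|)$. All runs succeed with probability at least $7/8$. Stopping at eight times the bound on the expected time loses at most another $1/8$.

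For part 2, let $\psi(s)=1$ if the east–west coordinate of $s$ is $0$ or $1$ modulo $4$, and $\psi(s)=1/2$ otherwise. The values of $\psi$ at the east and west neighbors of any state differ by $1/2$. Let $g(s,a)\in[\frac12,1]$ be the expected value of $\psi$ at the next state under the base table $\bar P_s$, and put
$$R(s,a)=\psi(s)-g(s,a)+\min_{a'}g(s,a').$$
These rewards lie in $[0,1]$, do not depend on the signs, and satisfy $\max_aR(s,a)=\psi(s)$.

Under the base tables, all actions at a state have the same value. At $s\in X$, the perturbation shifts the value of action $1$ by $\pm2\epsilon$. Every action at $s$ is therefore a mistake for exactly one value of $\xi_s$.

All transition probabilities are at least $1/40$, so every state is visited infinitely often almost surely. Fix $s\in X$, the other signs, and $1\le t\le\lceil\beta/(256\epsilon^2)\rceil$. The history up to the action chosen on the $t$th visit to $s$ contains $t-1$ outcomes from $s$. As in Lemma 1, the divergence between its laws under the two values of $\xi_s$ is at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

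For uniformly random signs, that action is thus a mistake with probability at least $1/4$. Summing over $s$ and $t$ gives at least $\beta|X|/(1024\epsilon^2)$ expected mistakes, and some choice of signs attains this average. ∎

## VI. CONCLUSION & FUTURE WORK

For a fixed number of actions and of successors, at least four, we determined the worst-case value of similarity reports up to logarithmic factors. The result covers every symmetric system of visible sets and every slack up to a factor of two. Under the distance of [1], better sensing and better weighting together can remove only two dimensions from the covering bound. Exact $\ell_1$ reports remove all but one.

Our single-trajectory upper bound relies on the rover's ability to return to a cell. It remains open whether the same exponents govern the number of suboptimal actions in general MDPs, where the agent cannot choose the order in which it meets states. Asymmetric visible sets and the sharp dependence of Theorem 1 on $K$ and $|A|$ are also open.
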